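# Approximating Minimax Stochastic Linear Optimization Problems with Random Right-Hand Side by Covariance Inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax two-stage stochastic linear optimization problem is NP-hard when the right-hand side is random with known mean and covariance. We ask by what factor the covariance must be inflated to make it tractable. Suppose that the recourse is fixed and complete, with $r$ rows and $n$ columns, and that the disutility is convex, nondecreasing and piecewise linear. We show that a factor $O(\sqrt{r\ln(2n/r)})$ suffices. A randomized algorithm solves polynomially many semidefinite optimization problems. The worst-case cost of the decision it returns is, up to an arbitrarily small additive error, at most the optimal cost under the inflated covariance. An explicit mixture of normal distributions certifies this. The factor is the exact worst-case order for our formulation when $C_0r\le n\le e^r$, for an absolute constant $C_0$. In contrast, the usual doubly nonnegative relaxation admits no finite factor, even with two rows and five columns. Methods that only evaluate polynomially many scenarios need a factor $\Omega(r/\ln r)$ on instances where ours is $O(\sqrt r)$.

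*Key words*: minimax stochastic optimization; moments; risk aversion; semidefinite optimization; approximation algorithms

## 1. Introduction.

Let $\mathcal P(\Sigma)$ be the set of distributions on $\mathbb R^r$ with a given mean $\mu$ and covariance matrix $\Sigma$. We study the problem

$$Z^*(\Sigma)=\min_{x\in X}\big(c'x+Z(x,\Sigma)\big),\qquad Z(x,\Sigma)=\sup_{P\in\mathcal P(\Sigma)}\mathbb E_P\big[\mathbb U(\mathcal Q(\tilde h,x))\big],\tag{1}$$

where $W$ is an $r\times n$ matrix and

$$\mathcal Q(h,x)=\min\{q'w:\ Ww=h-Tx,\ w\ge0\},\qquad \mathbb U(t)=\max_{k=1,\dots,K}(\alpha_kt+\beta_k),\quad \alpha_k\ge0 .$$

Bertsimas, Doan, Natarajan and Teo [4] showed that (1) is NP-hard, although its counterpart with a random objective is a small semidefinite optimization problem (SDP). They gave an exact SDP for (1) with a block for each piece of $\mathbb U$ and each dual extreme point. They also proposed using its extremal distribution as a stress test. In general there are exponentially many extreme points, and generating the relevant ones is again NP-hard.

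Later work on such moment problems and their relatives includes:

- completely positive formulations, usually solved through their doubly nonnegative relaxations (Natarajan, Teo and Zheng [18], Kong et al. [14], Hanasusanto and Kuhn [11]);
- reduced semidefinite formulations (Natarajan and Teo [17]);
- decision rules and extreme point generation (Bertsimas, Sim and Zhang [6], Qi and Yang [21]).

We know of no approximation guarantee for (1) with a general recourse matrix. Bertsimas and Goyal [5] prove a square-root guarantee for affine policies, but in a robust model with sign restrictions and no moment information.

The hardness proof in [4] rests on maximizing a convex quadratic form over a polytope. That problem can be approximated within $\pi/2$ over a centered box (Nesterov [20]) and within $O(\ln n)$ over an intersection of $n$ centered slabs (Nemirovski, Roos and Terlaky [19]). For a general convex body the factor is $O(r/\ln r)$, which is optimal in the oracle model (Brieden et al. [8]). The dual polytope of a recourse problem need not be symmetric. In addition, (1) contains a linear term that depends on $x$ and may be much larger than the effect of the uncertainty.

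### 1.1. Contributions and paper outline.

We measure the quality of an approximation by how much extra variance would account for its error. An estimate $V$ has *inflation factor* $\lambda\ge1$, with tolerance $\epsilon$, if

$$Z(x,\Sigma)\le V\le Z(x,\lambda\Sigma)+\epsilon .\tag{2}$$

Three assumptions are in force throughout.

ASSUMPTION 1. *The set $X$ is a nonempty polytope given by linear constraints.*

ASSUMPTION 2. *The recourse is complete, that is, $\{Ww:w\ge0\}=\mathbb R^r$, and $D=\{p:W'p\le q\}$ is nonempty.*

ASSUMPTION 3. *The matrix $\Sigma$ is positive semidefinite and nonzero.*

By Assumption 2, $D$ is a polytope, $n>r$, and $\mathcal Q(h,x)=\max_{p\in D}p'(h-Tx)$. Put

$$\lambda_0=72\sqrt{r\ln(24n/r)} .$$

In statements about running time the data are rational. For our algorithms we count real arithmetic operations, including elementary functions, and calls to a solver for SDPs of polynomial size with bounded feasible sets.

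The results are as follows.

1. In §2 we give, for fixed $x$, an SDP with inflation factor $\min\{\lambda_0,\,18\operatorname{rank}\Sigma\}$. Its size is polynomial in the input size and $\ln(1/\epsilon)$. We round its solution to a mixture of normal distributions.

2. In §3 we optimize over $x$ with inflation factor $\lambda_0$. When the mean-value optimum $Z^*(0)$ is nonnegative, this also gives a $\lambda_0$-approximation in the usual sense, up to the tolerance.

3. In §4 we prove four lower bounds. The doubly nonnegative relaxation has no finite factor. The order of $\lambda_0$ is exact for our SDP when $C_0r\le n\le e^r$. Methods based on polynomially many scenarios need a nearly linear factor. Finally, no polynomial-time algorithm has a constant factor unless P = NP.

We do not prove that $\lambda_0$ is optimal among all polynomial-time algorithms, and we have not optimized its constant.

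Several ingredients are borrowed. That the columns of a lifted matrix are feasible points is an observation of Lovász and Schrijver [15]. We balance these points against a random rounding of the type used in [19]. A related square-root trade-off appears in the reweighting argument of Barak, Kothari and Steurer [2]. The scale $\sqrt{\ln(n/r)}$ is familiar from Spencer [22] and Gluskin [9]. Recovering a distribution from cross moments follows the pattern of [4, 17].

## 2. The second-stage problem.

Fix $x\in X$ and $\epsilon>0$, and write $m=\mu-Tx$. Note that $Z(x,0)=\mathbb U(\mathcal Q(\mu,x))$. Define the *gap* of a pair $(k,p)$ by

$$g_k(p)=Z(x,0)-\alpha_km'p-\beta_k .$$

The gap is nonnegative for $p\in D$, and it vanishes at some pair $(k^*,p^*)$. Since $\alpha_k\ge0$,

$$\mathbb U(\mathcal Q(\mu+\xi,x))=Z(x,0)+\max_{k,\ p\in D}\big(\alpha_kp'\xi-g_k(p)\big).\tag{3}$$

### 2.1. Semidefinite optimization formulation.

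We cut $D$ into slices on which the gap is roughly constant:

$$D_{k0}=\{p\in D:g_k(p)\le\epsilon\},\qquad D_{kj}=\{p\in D:2^{j-1}\epsilon\le g_k(p)\le2^j\epsilon\},\quad j\ge1 .$$

Let $b=(k,j)$ range over the nonempty slices. In a sum over $b$, the letter $k$ denotes the first index of $b$. If $g_{\max}$ is the largest gap, there are $O(K\ln(2+g_{\max}/\epsilon))$ slices, and they can be listed by linear optimization. By construction,

$$g_k(p)\le2g_k(\bar p)+\epsilon\qquad\text{for all }p,\bar p\in D_b .\tag{4}$$

Write $D_b=\{p:H_b\binom1p\ge0\}$, where $H_b$ has at most $n+3$ rows, one of which is $(1,0')$. The formulation is

$$\begin{aligned}
V_\epsilon(x)=\max\ &\sum_b\big(\alpha_k(m'p_b+\operatorname{tr}C_b)+\beta_k\pi_b\big)\\
\text{s.t. }\ &M_b=\begin{pmatrix}\pi_b&p_b'&\xi_b'\\ p_b&Y_b&C_b\\ \xi_b&C_b'&\Xi_b\end{pmatrix}\succeq0,\qquad
H_b\begin{pmatrix}\pi_b&p_b'\\ p_b&Y_b\end{pmatrix}H_b'\ge0\qquad\forall b,\\
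&\sum_b\pi_b=1,\qquad\sum_b\xi_b=0,\qquad\sum_b\Xi_b=\Sigma .
\end{aligned}\tag{5}$$

Here $\ge0$ is meant entrywise, and we call these inequalities the *product constraints*.

By Farkas' lemma, every affine function that is nonnegative on $D_b$ is a nonnegative combination of the rows of $H_b$. The product constraints therefore extend to any two such functions. In particular, if $\|p\|\le R$ on $D$, then $(Y_b)_{ii}\le R^2\pi_b$. It follows that the feasible set is compact, and that $\pi_b=0$ forces $p_b$, $Y_b$ and $C_b$ to vanish.

THEOREM 2.1. *For every $x\in X$ and $\epsilon>0$, and with $\lambda=\min\{\lambda_0,\,18\operatorname{rank}\Sigma\}$,*

$$Z(x,\Sigma)\le V_\epsilon(x)\le Z(x,\lambda\Sigma)+\epsilon .$$

We prove the first inequality now and the second in §2.3.

LEMMA 2.1. $Z(x,\Sigma)\le V_\epsilon(x)$.

PROOF. Let $\tilde\xi$ have mean zero and covariance $\Sigma$. In (3), choose the first maximizing pair $(\tilde k,\tilde p)$ in a fixed ordering of the pairs whose second entry is a vertex of $D$. Let $\tilde b$ be the first slice with first index $\tilde k$ that contains $\tilde p$. Set

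$$M_b=\mathbb E\big[(1,\tilde p',\tilde\xi')'(1,\tilde p',\tilde\xi')\,\mathbf 1\{\tilde b=b\}\big].$$

These matrices are feasible in (5), with objective value $\mathbb E[\mathbb U(\mathcal Q(\mu+\tilde\xi,x))]$. □

### 2.2. Rounding a moment matrix.

The next lemma confines a nearly normal vector to a family of slabs while losing little variance in any direction. It is used both here and in the lower bound of §4.2. Throughout, $\tilde\gamma$ is a standard normal random variable.

LEMMA 2.2. *Let $u_1,\dots,u_N\in\mathbb R^d$ satisfy $\|u_i\|\le1$ and $\sum_iu_iu_i'\preceq\kappa I$. Let $t\ge1$ and $\eta=8\kappa e^{-t^2/2}$. There is a random vector $\tilde y$ with an explicit even log-concave density such that:*

(a) *$|u_i'\tilde y|\le t+1$ for all $i$;*

(b) *$|a'\tilde y|$ is stochastically at most $|\tilde\gamma|$ for every unit vector $a$;*

(c) *$\mathbb E[\tilde y\tilde y']\succeq(1+\eta)^{-1}I$.*

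PROOF. Define

$$\omega(z)=\begin{cases}1,&|z|\le t,\\ \cos^2\big(\pi(|z|-t)/2\big),&t<|z|<t+1,\\ 0,&|z|\ge t+1.\end{cases}$$

The squared cosine is the classical profile of least Fisher information on an interval. The function $\psi=-\ln\omega$ is convex. Its second derivative is $0$ for $|z|<t$ and $\pi^2/(2\omega(z))$ for $t<|z|<t+1$. Let $\tilde y$ have density

$$f(y)=e^{-\Psi(y)}\ \propto\ e^{-\|y\|^2/2}\prod_i\omega(u_i'y).$$

Property (a) is immediate.

By Prékopa's theorem on marginals of log-concave functions, the density of $a'\tilde y$ is the standard normal density times an even log-concave function. Such a function is nonincreasing on $[0,\infty)$, which gives (b).

The same argument applies to the vector $\tilde y^{(i)}$ whose density omits the $i$th factor. Hence

$$\mathbb E[\psi''(u_i'\tilde y)]=\frac{\pi^2}2\,\frac{\mathbb P(t<|u_i'\tilde y^{(i)}|<t+1)}{\mathbb E[\omega(u_i'\tilde y^{(i)})]}
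\le\frac{\pi^2}2\,\frac{\mathbb P(|\tilde\gamma|>t)}{\mathbb P(|\tilde\gamma|\le1)}\le8e^{-t^2/2}.$$

The density $f$ has a Lipschitz gradient, and $f$ and its first two derivatives decay at a Gaussian rate. Thus $\int\nabla^2f=0$ and $\int y\,\nabla f'=-I$. The first identity gives

$$J:=\mathbb E[\nabla\Psi\nabla\Psi']=\mathbb E[\nabla^2\Psi]=I+\sum_i\mathbb E[\psi''(u_i'\tilde y)]\,u_iu_i'\preceq(1+\eta)I .$$

The second gives $\mathbb E[\tilde y\,\nabla\Psi(\tilde y)']=I$. A Schur complement in the second moment matrix of $(\tilde y,\nabla\Psi(\tilde y))$ now yields the Cramér–Rao inequality $\mathbb E[\tilde y\tilde y']\succeq J^{-1}$. This proves (c). □

LEMMA 2.3. *Let $F=\{p\in\mathbb R^r:H\binom1p\ge0\}$ be a nonempty polytope, where $H$ has $N$ rows, one of which is $(1,0')$. Suppose that $S\succeq0$ and*

$$H\begin{pmatrix}1&\bar p'\\ \bar p&S+\bar p\bar p'\end{pmatrix}H'\ge0 .$$

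*Then $\bar p\in F$. Moreover, for each of the values $\rho=8\sqrt{r\ln(8N/r)}$ and $\rho=2r$, there is a finitely supported random point $\tilde p\in F$ with*

$$\mathbb E[(\tilde p-\bar p)(\tilde p-\bar p)']\succeq S/\rho .$$

*Its distribution can be computed in expected polynomial time.*

PROOF. Write the constraints of $F$ as $\sigma_i(p)=\sigma_i(0)-a_i'p\ge0$, and put $\bar\sigma_i=\sigma_i(\bar p)$. The hypothesis reads

$$\bar\sigma_i\bar\sigma_j+a_i'Sa_j\ge0\qquad\forall i,j .\tag{6}$$

Pairing row $i$ with the row $(1,0')$ gives $\bar\sigma_i\ge0$, so $\bar p\in F$.

If $S=0$, take $\tilde p=\bar p$. Otherwise factor $S=BB'$, where $B$ has $d\ge 1$ linearly independent columns. If $\bar\sigma_i=0$, choose $R$ with $\sigma_i\le R$ on $F$. The product constraint for $\sigma_i$ and $R-\sigma_i$ gives $a_i'Sa_i\le0$, so $B'a_i=0$. Put $v_i=0$ in this case, and $v_i=B'a_i/\bar\sigma_i$ otherwise. Then

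$$\bar p+Bz\in F\quad\Longleftrightarrow\quad z\in F_0:=\{z\in\mathbb R^d:v_i'z\le1\ \ \forall i\}.$$

The vectors $v_i$ span $\mathbb R^d$ because $F$ is bounded. It suffices to find a random point $\tilde z\in F_0$ with $\mathbb E[\tilde z\tilde z']\succeq I/\rho$.

By the Kiefer–Wolfowitz theorem [13], some convex combination $A_0$ of the matrices $v_iv_i'$ satisfies $v_i'A_0^{-1}v_i\le d$ for all $i$. Weights achieving the bound $2d$ can be computed in polynomial time (Khachiyan [12]). Average these with the uniform weights. We obtain a probability vector $\delta$ such that

$$\delta_i\ge\frac1{2N},\qquad A:=\sum_i\delta_iv_iv_i'\succ0,\qquad v_i'A^{-1}v_i\le4d .$$

We construct two random points of $F_0$.

*First point.* By (6), $v_i'v_j\ge-1$ for all $i$ and $j$. Hence every $-v_j$ belongs to $F_0$. Let $\tilde z_1=-v_j$ with probability $\delta_j$. Then $\mathbb E[\tilde z_1\tilde z_1']=A$.

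*Second point.* The vectors $u_i=A^{-1/2}v_i/(2\sqrt d)$ satisfy the hypothesis of Lemma 2.2 with $\kappa=N/(2d)$. Take $t=\sqrt{2\ln(8N/d)}$, so that $\eta=1/2$ and $\mathbb E[\tilde y\tilde y']\succeq\frac23I$.

By (b), $\mathbb E\|\tilde y\|^4\le3d^2$. Chebyshev's inequality in the Frobenius norm shows that $O(d^2)$ independent samples have empirical second moment matrix at least $\frac12I$ with probability at least $3/4$. The density is log-concave, is maximal at the origin, and has covariance between $\frac23I$ and $I$. It can therefore be sampled in polynomial time to any inverse polynomial accuracy in total variation (Lovász and Vempala [16]). We check (a) and the second moment bound on the sample, and repeat if either fails.

Let $\hat y$ be uniform on an accepted sample, and put

$$\tilde z_2=\frac{A^{-1/2}\hat y}{2\sqrt d\,(t+1)} .$$

Then $v_i'\tilde z_2=u_i'\hat y/(t+1)\le1$, so $\tilde z_2\in F_0$. Since $d\le r<N$,

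$$8d(t+1)^2\le64d\ln(8N/d)\le64r\ln(8N/r).$$

Thus $\mathbb E[\tilde z_2\tilde z_2']\succeq A^{-1}/\rho^2$ for the first value of $\rho$.

For the second value, take instead $\tilde z_2=A^{-1/2}e_j/(2\sqrt d)$, with $e_j$ a uniformly chosen coordinate vector. This point lies in $F_0$ and has second moment matrix $A^{-1}/(4d^2)\succeq A^{-1}/\rho^2$.

*Mixture.* Let $\tilde z$ be $\tilde z_1$ or $\tilde z_2$ with equal probabilities. The arithmetic–geometric mean inequality, applied to each eigenvalue of $A$, gives

$$\mathbb E[\tilde z\tilde z']\succeq\tfrac12\big(A+\rho^{-2}A^{-1}\big)\succeq I/\rho .\qquad\square$$

The point $\tilde p$ need not have mean $\bar p$, so the rounding can change the linear part of the objective. The slices control this change through (4).

### 2.3. Near-extremal distribution.

THEOREM 2.2. *From an optimal solution of (5) one can compute, in expected polynomial time, a distribution $P_x\in\mathcal P(\lambda_0\Sigma)$ and an affine function $\ell_x$ such that*

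$$\ell_x(y)\le c'y+\mathbb E_{P_x}[\mathbb U(\mathcal Q(\tilde h,y))]\quad\forall y,\qquad\ell_x(x)\ge c'x+V_\epsilon(x)-\epsilon .\tag{7}$$

*The distribution $P_x$ is a finite mixture of normal distributions with a common, possibly singular, covariance matrix.*

PROOF. For each $b$ with $\pi_b>0$, put $\bar p_b=p_b/\pi_b$ and $S_b=Y_b/\pi_b-\bar p_b\bar p_b'$. Define

$$C=\sum_b\alpha_kC_b,\qquad\bar g=\sum_b\pi_bg_k(\bar p_b).$$

Then

$$V_\epsilon(x)=Z(x,0)-\bar g+\operatorname{tr}C .\tag{8}$$

Multiply the middle block row and column of each $M_b$ by $\alpha_k$, sum over $b$, and take the Schur complement of the leading entry $1$. This gives a matrix $\hat G$ with

$$\begin{pmatrix}\hat G&C\\ C'&\Sigma\end{pmatrix}\succeq0,\qquad
u'\hat Gu=\min_{a\in\mathbb R}\sum_b\pi_b\big[(\alpha_ku'\bar p_b-a)^2+\alpha_k^2u'S_bu\big]\quad\forall u.\tag{9}$$

Apply Lemma 2.3 to each slice with $\pi_b>0$, and call the resulting random point $\tilde p_b$. Since $n+3\le3n$, we may take $\rho=\lambda_0/9$. Draw $b$ with probabilities $\pi_b$, and let $(\tilde k,\tilde p)$ be one of

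$$(k^*,p^*),\qquad(k,\bar p_b),\qquad(k,\tilde p_b),$$

each with probability $1/3$. By (4),

$$\mathbb E[g_{\tilde k}(\tilde p)]\le\tfrac13\big(0+\bar g+2\bar g+\epsilon\big)\le\bar g+\epsilon .\tag{10}$$

Let $\tilde z=\alpha_{\tilde k}\tilde p$, and let $G$ be its covariance matrix. All real numbers $s,t$ satisfy $s^2+(s+t)^2\ge(s^2+t^2)/3$. Hence, for all $u$ and $a$,

$$\begin{aligned}
\mathbb E(u'\tilde z-a)^2&\ge\frac13\sum_b\pi_b\big[(\alpha_ku'\bar p_b-a)^2+\mathbb E(\alpha_ku'\tilde p_b-a)^2\big]\\
&\ge\frac19\sum_b\pi_b\big[(\alpha_ku'\bar p_b-a)^2+\alpha_k^2u'S_bu/\rho\big]\ \ge\ \frac{u'\hat Gu}{9\rho}.
\end{aligned}$$

Thus $\lambda_0G\succeq\hat G$, and the matrix in (9) remains positive semidefinite when $\hat G$ is replaced by $\lambda_0G$. With $G^+$ denoting the pseudoinverse, this implies

$$GG^+C=C,\qquad C'G^+C\preceq\lambda_0\Sigma .$$

Let $\tilde\zeta$ be an independent centered normal vector with covariance $\lambda_0\Sigma-C'G^+C$. Define

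$$\tilde\xi=C'G^+(\tilde z-\mathbb E\tilde z)+\tilde\zeta ,$$

and let $P_x$ be the distribution of $\mu+\tilde\xi$. Then $P_x\in\mathcal P(\lambda_0\Sigma)$ and $\mathbb E[\tilde z'\tilde\xi]=\operatorname{tr}(C'G^+G)=\operatorname{tr}C$. Finally, put

$$\ell_x(y)=c'y+\mathbb E\big[\alpha_{\tilde k}\tilde p'(\mu+\tilde\xi-Ty)+\beta_{\tilde k}\big]
=c'y+(\mathbb E\tilde z)'(\mu-Ty)+\mathbb E\beta_{\tilde k}+\operatorname{tr}C .$$

The first part of (7) holds because $\tilde p\in D$. The second follows from (8) and (10). □

PROOF OF THEOREM 2.1. Lemma 2.1 and Theorem 2.2 give the result with $\lambda_0$.

Now let $s=\operatorname{rank}\Sigma$, and let $\Pi$ be the orthogonal projection onto the range of $\Sigma$. Each inequality that is valid for the polytope $\Pi D_b$ gives one that is valid for $D_b$. Hence $(\Pi\bar p_b,\Pi S_b\Pi)$ satisfies the hypothesis of Lemma 2.3 for $\Pi D_b$, in dimension $s$. Apply the lemma with $\rho=2s$, and lift the resulting points to $D_b$.

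By (9), $C=C\Pi$, so $\operatorname{tr}C=\operatorname{tr}\Pi C$. The preceding proof now applies with $\tilde z$, $\hat G$, $C$ and $\lambda_0$ replaced by $\Pi\tilde z$, $\Pi\hat G\Pi$, $\Pi C$ and $18s$ in the construction of $\tilde\xi$. The vector $\tilde\xi$ lies in the range of $\Sigma$, so again $\mathbb E[\tilde z'\tilde\xi]=\operatorname{tr}C$. By (3), (8) and (10), $Z(x,18s\Sigma)\ge V_\epsilon(x)-\epsilon$. □

## 3. The first-stage problem.

The slices depend on $x$, so we cannot simply dualize (5) and treat $x$ as a variable. We use the functions $\ell_x$ as cuts instead.

The slope of each $\ell_x$ has the form $c-T'z$, with $z$ in the convex hull of the sets $\alpha_kD$. We can therefore compute a number $\Omega\ge\epsilon$ that bounds the variation of every $\ell_x$ over $X$. We work in the affine hull of $X$, of dimension $d$, and use the central-cut ellipsoid method [10], starting from a ball that contains $X$.

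**Algorithm**

*Step* 1. Let $x_t$ be the center of the current ellipsoid. If $x_t\notin X$, cut with a violated constraint and go to Step 3.

*Step* 2. Solve (5) at $x_t$, and compute $P_t$ and $\ell_t$ from Theorem 2.2. If $\ell_t$ is constant on $X$, go to Step 4. Otherwise cut with $\ell_t(y)\le\ell_t(x_t)$.

*Step* 3. Return to Step 1, until enough iterations have been made to bring the volume of the ellipsoid below $(\epsilon/\Omega)^d\operatorname{vol}X$.

*Step* 4. Let $\hat x$ be the feasible center with the smallest value $\ell_t(x_t)$. Solve the linear problem $L=\min_{y\in X}\max_t\ell_t(y)$. By duality, obtain a probability vector $\theta$ with $\min_{y\in X}\sum_t\theta_t\ell_t(y)=L$. Return $\hat x$ and $\hat P=\sum_t\theta_tP_t$.

THEOREM 3.1. *The expected running time of the algorithm is polynomial in the input size and $\ln(1/\epsilon)$. Its output satisfies $\hat x\in X$, $\hat P\in\mathcal P(\lambda_0\Sigma)$, and*

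$$c'\hat x+Z(\hat x,\Sigma)\le\min_{y\in X}\Big(c'y+\mathbb E_{\hat P}[\mathbb U(\mathcal Q(\tilde h,y))]\Big)+2\epsilon\le Z^*(\lambda_0\Sigma)+2\epsilon .\tag{11}$$

*Consequently,*

$$c'\hat x+Z(\hat x,\Sigma)-Z^*(0)\le\lambda_0\big(Z^*(\Sigma)-Z^*(0)\big)+2\epsilon .\tag{12}$$

PROOF. Each cut multiplies the volume by at most $e^{-1/(2d+2)}$. The logarithm of the ratio of the initial volume to $\operatorname{vol}X$ has a polynomial bound [10]. Hence the number of iterations is polynomial.

We claim that $\ell_t(x_t)\le L+\epsilon$ for some feasible center $x_t$. This is clear if some $\ell_t$ is constant on $X$.

Otherwise the final ellipsoid has smaller volume than $X$, so Step 2 was executed at least once. Let $y^*$ attain $L$. The set $y^*+(\epsilon/\Omega)(X-y^*)$ lies in $X$ and has larger volume than the final ellipsoid. Some point $y$ of this set was therefore cut off, necessarily in Step 2. For that cut,

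$$\ell_t(x_t)<\ell_t(y)\le\ell_t(y^*)+\epsilon\le L+\epsilon ,$$

which proves the claim.

Lemma 2.1 and (7) now give $c'\hat x+Z(\hat x,\Sigma)\le L+2\epsilon$. Averaging the first part of (7) with the weights $\theta_t$ gives (11).

For (12), mix any member of $\mathcal P(\lambda_0\Sigma)$, with weight $1/\lambda_0$, with the point mass at $\mu$. The result belongs to $\mathcal P(\Sigma)$. Hence

$$Z(y,\Sigma)\ge\lambda_0^{-1}Z(y,\lambda_0\Sigma)+(1-\lambda_0^{-1})Z(y,0)\qquad\forall y\in X.$$

Adding $c'y$ and minimizing gives $Z^*(\lambda_0\Sigma)-Z^*(0)\le\lambda_0(Z^*(\Sigma)-Z^*(0))$. □

The same mixing step provides a stress test with the original moments. For any proposed decision $x$, mix $P_x$ with the point mass at $\mu$. The resulting member of $\mathcal P(\Sigma)$ raises the expected cost above the mean-value cost by at least $(Z(x,\Sigma)-Z(x,0)-\epsilon)/\lambda_0$.

As an example, take the production-transportation model of [4] with random demands in place of random costs. Suppose there are $n_1$ facilities and $n_2\ge n_1$ customers, and add a shortage and a surplus variable to each row. The factor is then $O(\sqrt{n_2\ln(2n_1)})$.

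## 4. Lower bounds.

All instances in this section have $\mathbb U(t)=t$ and $T=0$. We drop $x$ from the notation.

### 4.1. The relaxation without slices.

Let $V_{\rm DNN}$ be the value of (5) when $D$ itself is the only slice. This is the form that the doubly nonnegative relaxation takes for problem (1).

THEOREM 4.1. *For every $L\ge2$ there is an instance with $r=2$, $n=5$, $q\ge0$ and $\Sigma\succ0$ such that*

$$V_{\rm DNN}\ge\tfrac14\qquad\text{and}\qquad0\le Z(\lambda\Sigma)\le2\lambda/L\quad\forall\lambda\ge1 .$$

PROOF. Let $D$ be the pentagon with vertices $(0,0)$, $(\pm1,1)$ and $(\pm L,L^2)$. In coordinates $p=(y,t)$, its constraints are

$$t\pm y\ge0,\qquad t+L\pm(L+1)y\ge0,\qquad L^2-t\ge0 .$$

Take $\mu=(0,-L/4)$ and $\Sigma=\operatorname{diag}(1,L^{-6})$. Since $0\in D$, and $y^2\le t\le L^2$ on $D$,

$$0\le\mathcal Q(\mu+\xi)\le\xi_1^2/L+L^2|\xi_2| .$$

Thus $0\le Z(\lambda\Sigma)\le(\lambda+\sqrt\lambda)/L$.

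For the relaxation, take three independent random variables:

- $\tilde y=\pm\frac12$ with equal probabilities;
- $\tilde t=L^2$ with probability $L^{-3}$, and $\tilde t=0$ otherwise;
- $\tilde\xi_2$ with mean zero and variance $L^{-6}$.

Put $\tilde\xi_1=2\tilde y$, and use the moment matrix of $(1,\tilde y,\tilde t,\tilde\xi_1,\tilde\xi_2)$.

Every constraint function has the form $a(t)+by$ with $a(\tilde t)\ge0$. The expected product of two such functions is $\mathbb E[a_1a_2]+b_1b_2/4$. This is nonnegative because

$$\mathbb E\tilde t^2=L,\qquad\mathbb E[\tilde t(\tilde t+L)]=L+1,\qquad\mathbb E(\tilde t+L)^2\ge L^2\ge(L+1)^2/4 .$$

The matrix is therefore feasible, and its objective value is $\frac12-\frac L4\mathbb E\tilde t=\frac14$. □

### 4.2. Tightness of the inflation factor.

THEOREM 4.2. *There are absolute constants $c_0,C_0>0$ with the following property. Whenever $C_0r\le n\le e^r$, there is an instance with $r$ rows, $n$ columns and $\Sigma=I$ for which the inequality $V_\epsilon\le Z(\lambda I)+\epsilon$, with $0<\epsilon\le1$, requires*

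$$\lambda\ge c_0\sqrt{r\ln(n/r)} .$$

PROOF. Put $\Lambda=\ln(n/r)$, which is large when $C_0$ is large. We draw the columns $w_1,\dots,w_n$ of $W$ one at a time. Call a sequence of columns *regular* if

$$\|w_i\|\le C_1\sqrt r\quad\forall i,\qquad\sum_iw_iw_i'\preceq C_1nI ,$$

where $C_1\ge1$ is an absolute constant fixed below.

If the columns drawn so far are regular, draw the next from Lemma 2.2 with

$$u_i=w_i/(C_1\sqrt r),\qquad\kappa=n/r,\qquad t=\sqrt{6\Lambda}.$$

Otherwise draw a standard normal vector. In both cases, conditionally on the past, the new column is symmetric and satisfies (b) and (c) with $\eta=8e^{-2\Lambda}$.

*Inner products.* By (b), every unit vector $a$ satisfies

$$\mathbb P\big(|a'w_j|>\tfrac12C_1\sqrt r\big)\le e^{-C_1^2r/8},\qquad\mathbb E\exp\Big(\tfrac14\sum_j(a'w_j)^2\Big)\le2^{n/2}.$$

Take union bounds over a $\frac14$-net of the unit sphere, of size at most $9^r$, and over $j\le n\le e^r$. For a sufficiently large absolute $C_1$, the full sequence is regular with probability at least $3/4$. Then every initial segment is regular as well, and (a) gives

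$$w_i'w_j\ge-\Delta\quad\forall i,j,\qquad\Delta:=4C_1\sqrt{r\Lambda}.\tag{13}$$

*Coverage of all directions.* Let $\tau=\sqrt\Lambda/4$, and fix a unit vector $a$. Conditionally on the past, (b) lets us couple $a'w_j$ with $\tilde\gamma$ so that $|a'w_j|\le|\tilde\gamma|$. By (c), $\mathbb E[\tilde\gamma^2-(a'w_j)^2]\le\eta$. Symmetry and Markov's inequality give, for large $\Lambda$,

$$\mathbb P(a'w_j\ge\tau\mid w_1,\dots,w_{j-1})\ge\frac12\Big(\mathbb P(|\tilde\gamma|\ge2\tau)-\frac\eta{3\tau^2}\Big)\ge\theta:=e^{-\Lambda/4}.$$

By Chernoff's bound, at least $\theta n/2$ indices satisfy $a'w_j\ge\tau$, except with probability $e^{-\theta n/8}$.

Let $\delta=e^{-\Lambda/2}$, and take a $\delta$-net of the sphere with at most $(3/\delta)^r$ points. Since $\theta n=re^{3\Lambda/4}$, the preceding count holds at every point of the net with probability at least $3/4$. Fix a regular sequence for which it does.

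Let $a$ be a unit vector, and let $a_0$ be a net point within distance $\delta$. By regularity, the number of indices with $|(a-a_0)'w_j|>\tau/2$ is at most $4C_1n\delta^2/\tau^2$. For large $\Lambda$ this is less than $\theta n/2$. Hence

$$\max_ja'w_j\ge\tau/2\qquad\text{for every unit vector }a.\tag{14}$$

*The instance.* Let $D=\{p:w_j'p\le\sqrt\Delta\ \ \forall j\}$ and $\mu=0$. By (14), the recourse is complete and $D$ lies in the ball of radius $R=2\sqrt\Delta/\tau$. Therefore

$$Z(\lambda I)\le R\sqrt{\lambda r},\qquad R^2=256C_1\sqrt{r/\Lambda}.$$

The gap is identically zero, so $D$ is the only slice. Take the moment matrix of $(1,\tilde\xi,\tilde\xi)$, with $\tilde\xi$ standard normal. Its nontrivial product constraints read $\Delta+w_i'w_j\ge0$, and they hold by (13). Hence $V_\epsilon\ge r$.

The assumed inequality now gives $R\sqrt{\lambda r}\ge r-1\ge r/2$. Thus $\lambda\ge r/(4R^2)=\sqrt{r\Lambda}/(1024C_1)$. □

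### 4.3. Scenario-based methods.

Suppose that only the first $s$ entries of $\tilde h$ are random, with mean zero and identity covariance, and that the other entries are zero. Call a method *scenario-based* if it learns about $W$ and $q$ only through queries of the following kind. It chooses a nonzero value of the $s$ random entries, and receives the second-stage cost and a subgradient with respect to those entries. The queries may be adaptive and random, and computation between them is unrestricted.

The next result adapts the hiding argument of Brieden et al. [8].

THEOREM 4.3. *For every $s$ there is a family of such instances, with $r,n=O(s)$, that has the following property. If a scenario-based method makes at most $N\ge1$ queries and, on each instance, achieves (2) with $\epsilon=1$ with probability at least $2/3$, then*

$$\lambda\ge\frac s{18\ln(10Ns)} .$$

*On the same instances, (5) has inflation factor $O(\sqrt s)$.*

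PROOF. The second-stage cost is the support function of the projection of $D$ onto the first $s$ coordinates.

Ben-Tal and Nemirovski [3] construct a polytope $F_0\subset\mathbb R^s$, lying between the centered balls of radii $1$ and $2$, that is a projection of a system with $O(s)$ variables and inequalities. Adding large bounds on the variables makes the system bounded without changing its projection.

Let $u_1,\dots,u_s$ be a uniformly random orthonormal basis, and put

$$F_1=\operatorname{conv}\big(F_0\cup\{\pm Ru_1,\dots,\pm Ru_s\}\big),\qquad R^2=\frac s{2\ln(10Ns)} .$$

The disjunctive formulation of Balas [1] represents $F_1$ as a projection of a bounded system of size $O(s)$. Both sets therefore define instances with complete recourse and $r,n=O(s)$, and Theorem 2.1 gives the last assertion. By padding, we may give all instances the same dimensions. Their values satisfy

$$Z_0(\lambda\Sigma)\le2\sqrt{\lambda s},\qquad Z_1(\Sigma)\ge R\sqrt s .$$

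The second bound comes from the uniform distribution on the points $\pm\sqrt s\,u_i$.

Answer each query with the lexicographically smallest subgradient. A query $\xi$ has the same answer for $F_0$ and $F_1$ unless $R|u_i'\xi|\ge\|\xi\|$ for some $i$. For fixed $\xi$, this event has probability at most $2se^{-s/(2R^2)}$.

Apply this bound to the queries that the method makes on $F_0$. With probability at least $4/5$, its runs on $F_0$ and $F_1$ coincide. Since $\frac13+\frac13+\frac15<1$, some output is correct for both instances. Hence $R\sqrt s\le2\sqrt{\lambda s}+1\le3\sqrt{\lambda s}$. □

### 4.4. Complexity of a constant factor.

Brieden [7] proved that, unless P = NP, the maximum Euclidean norm over a polytope given by rational inequalities cannot be approximated within any constant factor in polynomial time. A direct reduction carries this over to (1), strengthening [4, Theorem 3.1].

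THEOREM 4.4. *Unless P = NP, no polynomial-time algorithm achieves (2) on all instances with $\epsilon=1$ and a constant $\lambda$.*

PROOF. Let $F\subset\mathbb R^s$ be a polytope other than $\{0\}$, and let $y^*\in F$ attain $R=\max_{y\in F}\|y\|$. After scaling and adding zero coordinates, we may assume that $R\ge1$ and that $s$ is a power of two.

Index the coordinates by binary vectors. Let $\mathcal O$ be the family of $2s^2$ orthogonal maps

$$(Oy)_i=\pm(-1)^{a'i}\,y_{i\oplus b},$$

indexed by binary vectors $a,b$ and one overall sign. For $O$ uniform on $\mathcal O$, the vector $Oy$ has mean zero and covariance $\|y\|^2I/s$.

Let $D$ be the disjunctive formulation [1] of $\operatorname{conv}\bigcup_{O\in\mathcal O}OF$. It is a polytope of polynomial size. Let $\mu=0$, and let $\Sigma$ be the identity on the $s$ original coordinates and zero on the auxiliary ones.

The Cauchy–Schwarz inequality gives $Z(\lambda\Sigma)\le R\sqrt{\lambda s}$. The random vector $\sqrt{\lambda s}\,Oy^*/R$ attains this bound. An estimate satisfying (2) therefore obeys

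$$R\le V/\sqrt s\le(\sqrt\lambda+1)R ,$$

which approximates $R$ within a constant factor. □
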